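\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Ck}{\mathcal C_k}
\newcommand{\Sp}{\mathcal S}
\newcommand{\uu}{\mathsf u}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\fail}{\mathsf{FAIL}}

\title{Exact Learning of Fourier-Sparse Boolean Functions\\ from Nonuniform and Noisy Quantum Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ye recently showed that $O(k\log^2k/\log\log k)$ perfectly uniform quantum examples determine a Boolean function with $k$ nonzero Fourier coefficients. We obtain the optimal bound without assuming uniformity. If the examples come from an unknown distribution whose probabilities are within any fixed factor of uniform, then $\Theta(k\log(k/\delta))$ of them are necessary and sufficient for exact learning with failure probability $\delta$. The distribution may depend on the target, and the examples may be partly decohered. We then remove the upper bound on the probabilities and allow incorrect labels: $\widetilde O(k/\gamma^2)$ copies of any mixed state suffice if its row sums favor the correct label by $\gamma$ at every input. This covers Massart noise and global depolarizing noise. Both learners measure one copy at a time, and neither bound depends on the number of variables. Finally, Massart noise forces $\Omega(k\log k\log\log k)$ copies, so the assumption of correct labels in the first result cannot be dropped.
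\end{abstract}

\section{Introduction}
Quantum examples can reveal the Fourier spectrum of a function far more quickly than classical examples do. The advantage is especially clear for the class $\Ck$ of functions $f:\F_2^n\to\{-1,1\}$ with at most $k$ nonzero Fourier coefficients. Identifying such a function takes $\Theta(nk)$ uniform classical examples~\cite{HR,Ye}, whereas the quantum cost does not grow with $n$~\cite{ACLPW}. We ask how small that cost is when the examples are not prepared perfectly.

\paragraph*{Exact Learning from Quantum Examples.}
Write $b_f=(1-f)/2$. The quantum example of $f$ under a distribution $D$ is the state~\cite{BJ}
\[
 |\psi_{f,D}\rangle\coloneqq\sum_x\sqrt{D(x)}\,|x,b_f(x)\rangle .
\]
An exact learner receives independent copies of a state and must output all nonzero Fourier coefficients of $f$, with their positions.

\paragraph*{What Is Known.}
For uniform $D$, Arunachalam, Chakraborty, Lee, Paraashar, and de Wolf~\cite{ACLPW} proved the bounds $O(k^{3/2}\log^2k)$ and $\Omega(k\log k)$. Ye~\cite[Theorem~1.1]{Ye} lowered the upper bound to
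\[
 O\!\left(\frac{k\log^2k}{\log\log k}\,\log\frac1\delta\right)
\]
for failure probability $\delta$. Some restriction on $D$ is needed for any bound independent of $n$: under arbitrary distributions, even approximate learning of parities takes $\Omega(n)$ quantum examples~\cite{ADW}.

\paragraph*{Why Imperfect Examples Are Difficult.}
Both upper bounds use the fact that Fourier sampling returns $S$ with probability exactly $\widehat f(S)^2$. A bounded change of distribution destroys this fact. Take any $w:\F_2^n\to[-\frac12,\frac12]$ and let $D$ be proportional to $(1+fw)^2$. Then $D$ is within a factor $9$ of uniform, but Fourier sampling sees the spectrum of $f+w$. An adversary can therefore erase true coefficients and plant false ones. The learner cannot afford to estimate $D$ and correct for it, since $D$ has exponentially many free parameters.

\subsection{Main Results}
One condition will describe all the imperfections we consider. Let $\rho$ be a density matrix on $n+1$ qubits. Its \emph{signal} at $x$ is the difference of two row sums:
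\begin{equation}
 v(x)\coloneqq\re\sum_{y,c}\bigl(\langle x,0|\rho|y,c\rangle-\langle x,1|\rho|y,c\rangle\bigr).
 \label{eq:signal}
\end{equation}
We call $\rho$ an \emph{example of $f$ with margin $\gamma$} if $f(x)v(x)\ge\gamma$ for every $x$. It is \emph{$\kappa$-clean} if a computational-basis measurement always gives a correct pair $(x,b_f(x))$, and gives each $x$ with probability at most $\kappa2^{-n}$. Substitution in~\eqref{eq:signal} gives the following instances.
\begin{itemize}
\item If $\lambda\le2^nD(x)\le\kappa$ for all $x$, then $|\psi_{f,D}\rangle$ is $\kappa$-clean with margin $\lambda$. Uniform examples are the case $\kappa=\gamma=1$.
\item Suppose an inaccessible register is left in a state $|w_x\rangle$ on input $x$, where $\re\langle w_y|w_x\rangle\ge\gamma$ for all $x,y$. The resulting decohered uniform example is $1$-clean with margin $\gamma$.
\item If $2^nD(x)\ge\lambda$ and $0\le\eta(x)\le\eta_0<1/2$ for all $x$, then the example with \emph{Massart noise}
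\begin{equation}
 \sum_x\sqrt{D(x)}\,|x\rangle\Bigl(\sqrt{1-\eta(x)}\,|b_f(x)\rangle+\sqrt{\eta(x)}\,|1-b_f(x)\rangle\Bigr)
 \label{eq:massart}
\end{equation}
has margin $\lambda(1-2\eta_0)/\sqrt2$.
\item Replacing an example by the maximally mixed state with probability $\eta_0$ multiplies its margin by $1-\eta_0$.
\end{itemize}
In all statements, $n\ge1$, $1\le k\le2^n$, $0<\gamma\le1\le\kappa$, and $0<\delta\le1/3$. The learner knows these parameters and nothing else about $\rho$. We write $\log$ for the binary logarithm.

\begin{theorem}[Optimal bound for clean examples]
\label{thm:clean}
There is a learner that, for every $f\in\Ck$ and every $\kappa$-clean example $\rho$ of $f$ with margin $\gamma$, identifies $f$ with probability at least $1-\delta$ from
\[
 (2\kappa/\gamma)^{O(1)}\,k\log(k/\delta)
\]
copies of $\rho$. It measures the copies one at a time.
\end{theorem}

Compared with Ye's theorem, this weakens the assumption on the examples, saves a factor $\log k/\log\log k$, and makes the cost of high confidence additive. Our second result keeps only the margin assumption.

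\begin{theorem}[Near-linear bound for arbitrary examples]
\label{thm:noisy}
There is a learner that, for every $f\in\Ck$ and every example $\rho$ of $f$ with margin $\gamma$, identifies $f$ with probability at least $2/3$ from
\[
 O\bigl(\gamma^{-2}k\log^5(2k/\gamma)\bigr)
\]
copies of $\rho$. It uses single-copy measurements that are fixed in advance.
\end{theorem}

\begin{theorem}[Lower bounds]
\label{thm:lower}
The following hold even for joint measurements.
\begin{enumerate}
\item[(a)] Exact learning of $\Ck$ from examples with margin $\gamma$, with failure probability $\delta$, requires $\Omega(\gamma^{-2}k\log(1/\delta))$ copies. For $\gamma=1$, the hard states are uniform examples.
\item[(b)] Let $k$ be sufficiently large and $n\ge2\log k$. Exact learning of $\Ck$ with probability $2/3$ from the states~\eqref{eq:massart}, with uniform $D$ and unknown rates $\eta(x)\le1/4$, requires $\Omega(k\log k\log\log k)$ copies.
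\end{enumerate}
\end{theorem}

The bound $\Omega(k\log k)$ for uniform examples holds for all $k\le 2^n$~\cite[Proposition~A.1]{Ye}. Together with part~(a), it shows that the sample complexity in Theorem~\ref{thm:clean} is $\Theta(k\log(k/\delta))$ for every fixed $\kappa$ and $\gamma$. Part~(a) also shows that Theorem~\ref{thm:noisy} is optimal up to logarithmic factors. Part~(b) separates the two models. We do not determine the correct logarithmic factor in the noisy one.

These results concern the number of copies. Both learners search through $\Ck$, and we make no claim of time efficiency. The first learner also chooses its measurement bases adaptively, which Ye's learner does not.

\subsection{Related Work}
\paragraph*{Nonuniform and Noisy Quantum Examples.}
Kanade, Rocchetto, and Severini~\cite{KRS} and Caro~\cite{Caro} handle product distributions by sampling in a biased Fourier basis. Our distributions need have no product structure. Quantum examples with label noise were considered by Bshouty and Jackson~\cite{BJ}, and noisy linear functions by Cross, Smith, and Smolin~\cite{CSS} and by Grilo, Kerenidis, and Zijlstra~\cite{GKZ}. Independent depolarizing noise of constant rate on every qubit, as studied in~\cite{CSS}, leaves at most an exponentially small margin, so our bounds are not useful there. We know of no earlier bound independent of $n$ for $\Ck$ in either of our models.

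\paragraph*{Counting Sparse Functions.}
Haviv and Regev~\cite{HR} count the sparse Boolean functions near a given one by sampling Fourier coefficients of their difference. Our lists are a data-dependent version of that idea. Weighting a Fourier sample by the reciprocal of its amplitude, in the analysis only, is taken from~\cite{Ye}. Fourier sampling of examples reweighted by the current hypothesis goes back to~\cite{BJ}. Shrinking a residual with a fresh batch in each round resembles Gross's golfing scheme~\cite{Gross}.

\paragraph*{Sumsets and Large Spectra.}
The second learner uses Ye's idea of a candidate set made of short sums of Fourier samples. We analyze that set with a short-relation form of Chang's lemma~\cite{Chang}, of the kind proved by Shkredov~\cite{Shkredov}, and with the double sampling of Vapnik and Chervonenkis~\cite{VC}. The estimation step combines Maurey's empirical method with chaining, as in Rudelson and Vershynin~\cite{RV}. Its randomized measurement is in the spirit of classical shadows~\cite{HKP}.

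\subsection{Proof Overview}
The signal need not be sparse or close to $f$. The property that survives is positivity: $v(x)(f(x)-g(x))\ge\gamma|f(x)-g(x)|$ for every Boolean $g$. When $g\in\Ck$, the function $f-g$ is $2k$-sparse. It therefore suffices to approximate the signal against sparse test functions.

\paragraph*{Part I: Clean Examples.}
The learner holds $h\in\Ck$ at distance at most $r$ from $f$ and tries to halve $r$. It measures the part of each copy on which the label disagrees with $h$, in the Fourier basis for some copies and in the computational basis for others. Only $O(Tr)$ out of $T$ copies give a disagreement. Some assignment of weights $0,\pm1$ to these outcomes approximates the signal on the disagreement set. Trying all assignments produces $2^{O(Tr)}$ hypotheses, and positivity makes one of them much closer to $f$. A further $O(T)$ examples select a good one.

This step needs $T=O(k+\ell\log k)$. Here $\ell$ is $1/r$ plus the number of frequencies outside the support of $h$ that matter at scale $r$. One scale may have $\ell$ of order $k$, but the sum of $\ell$ over all dyadic scales is only $O(k)$. The total is thus $O(k\log k)$.

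\paragraph*{Part II: Arbitrary Examples.}
Disagreements can now be frequent even when $h$ is almost correct, so the lists would be too long. We instead form a set $C$ of short sums of Fourier samples. We do not show that $C$ contains the support of $f$. We show that it carries most of the inner product $\langle v,f-g\rangle$ for all $g\in\Ck$ at once. The learner estimates $\widehat v$ on $C$ and outputs the member of $\Ck$ best correlated with the estimate.

\section{Preliminaries}
\subsection{Fourier Analysis}
For $S\in\F_2^n$, let $\chi_S(x)=(-1)^{S\cdot x}$. Inner products and norms of real functions on $\F_2^n$ use the uniform probability measure, and $\widehat g(S)=\langle g,\chi_S\rangle$. We write $\Sp_g=\{S:\widehat g(S)\ne0\}$ and $P_Bg=\sum_{S\in B}\widehat g(S)\chi_S$. The distance $\dist(f,g)=\Pr_x[f(x)\ne g(x)]$ always refers to uniform $x$.

\begin{lemma}[Minimum distance]
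\label{lem:distance}
Distinct $f,g\in\Ck$ satisfy $\dist(f,g)\ge1/(2k)$.
\end{lemma}
\begin{proof}
This is the usual uncertainty principle:
\[
 2=\|f-g\|_\infty\le\sum_S|\widehat f(S)-\widehat g(S)|\le\sqrt{2k}\,\|f-g\|_2=2\sqrt{2k\dist(f,g)}.\qedhere
\]
\end{proof}

\subsection{Quantum Examples}
Put $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$ and $|\uu\rangle=|+\rangle^{\otimes(n+1)}$. Definition~\eqref{eq:signal} can be rewritten as
\begin{equation}
 v(x)=2^{n/2+1}\re\langle x,-|\rho|\uu\rangle .
 \label{eq:signal2}
\end{equation}
Since $\rho$ is positive semidefinite, every vector $|e\rangle$ satisfies
\begin{equation}
 |\langle e|\rho|\uu\rangle|^2\le\langle e|\rho|e\rangle\,\langle\uu|\rho|\uu\rangle .
 \label{eq:cs}
\end{equation}

\begin{lemma}[Measuring a clean example]
\label{lem:measure}
Let $\rho$ be a $\kappa$-clean example of $f$ with margin $\gamma$, and let $D$ be the distribution of its measured input. Put $a=fv$, $d=2^nD$, and $L=\lceil\kappa/\gamma^2\rceil$.
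\begin{enumerate}
\item[(i)] At every input, $a>0$ and $1/L\le a^2\le d\le L$. In particular, $1/L\le a\le L$.
\item[(ii)] Let $h$ be Boolean, $A=\{x:f(x)\ne h(x)\}$, and $z=v\mathbf1_A$. There is a measurement $\mathcal M_h$, depending only on $h$, with outcomes in $\F_2^n\cup\{\bot\}$, whose probabilities $\mu$ satisfy
\[
 \mu(S)\ge\widehat z(S)^2\quad(S\in\F_2^n),\qquad \sum_{S\in\F_2^n}\mu(S)=D(A).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The state is supported on the span of the vectors $|x,b_f(x)\rangle$. The projection of $|\uu\rangle$ onto that span has squared norm $1/2$, so $\langle\uu|\rho|\uu\rangle\le1/2$. Equation~\eqref{eq:signal2} becomes
\[
 \re\langle x,b_f(x)|\rho|\uu\rangle=2^{-(n+1)/2}a(x).
\]
Now~\eqref{eq:cs} gives $a^2\le d$. The rest of (i) follows from $a\ge\gamma$ and $d\le\kappa$.

For (ii), project onto the orthonormal vectors
\[
 |e_S\rangle=-2^{-n/2}\sum_xh(x)\chi_S(x)\,|x,1-b_h(x)\rangle,
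\]
and report $\bot$ on their orthogonal complement. They span the pairs whose label disagrees with $h$, so their total probability is $D(A)$. Terms with $x\notin A$ are annihilated by $\rho$, and $-h=f$ on $A$. Hence $\re\langle e_S|\rho|\uu\rangle=\widehat z(S)/\sqrt2$, and~\eqref{eq:cs} gives $\mu(S)\ge\widehat z(S)^2$.
\end{proof}

\subsection{Probability Inequalities}
\begin{proposition}[Chernoff and Hoeffding bounds]
\label{prop:chernoff}
Let $X$ be a sum of independent indicators. If $\E X\le m$, then $\Pr[X\ge2m]\le e^{-m/3}$. If $\E X\ge m$, then $\Pr[X\le m/2]\le e^{-m/8}$. An average of $t$ independent variables in $[-1,1]$ differs from its mean by more than $s$ with probability at most $2e^{-ts^2/2}$.
\end{proposition}

\begin{proposition}[Bernstein's inequality in Hilbert space; see~\cite{Pinelis}]
\label{prop:bernstein}
Let $W_1,\dots,W_T$ be independent copies of a random vector $W$ in a finite-dimensional real Hilbert space, with $\|W\|\le R$ and $\E\|W\|^2\le V$. For $s>0$,
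\[
 \Pr\Bigl[\Bigl\|\frac1T\sum_jW_j-\E W\Bigr\|>s\Bigr]\le2\exp\Bigl(-\frac{Ts^2}{2V+4Rs}\Bigr).
\]
\end{proposition}

\section{Listing Better Hypotheses}
\label{sec:list}
In this section and the next, $\rho$ is $\kappa$-clean with margin $\gamma$, and we use the notation of Lemma~\ref{lem:measure}. Fix a hypothesis $h\in\Ck$, a radius $r\in[1/(2k),1]$, and an integer \emph{budget} $t\ge1$. Set
\begin{equation}
 \epsilon\coloneqq\frac1{128L^4},\quad M\coloneqq\epsilon^{-6},\quad T\coloneqq Mkt,\quad
 \ell\coloneqq\min\Bigl\{3k,\frac{kt}{\ln(3k)}\Bigr\},\quad \alpha\coloneqq\frac1\epsilon\sqrt{\frac\ell r}.
 \label{eq:parameters}
\end{equation}
Call $g\in\Ck$ \emph{admissible} if $\dist(g,h)\le r$ and some set $B_g$ of at most $\ell$ frequencies satisfies
\[
 \|g-P_{\Sp_h\cup B_g}g\|_2\le\epsilon\sqrt r .
\]
For a real function $q$, let $G(q)$ be the set of admissible $g$ such that
\begin{equation}
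 \langle q,g-g'\rangle\ge\frac2L\Pr_x[g(x)\ne h(x),\ g'(x)=h(x)]-14L\epsilon r
 \quad\text{for all admissible }g'.
 \label{eq:G}
\end{equation}
The learner can compute $G(q)$ from $q$ without knowing $f$ or $\rho$.

The list is built from $2T$ copies. Apply $\mathcal M_h$ to $T$ of them, and let $(S_j)_{j\in I}$ be the outcomes other than $\bot$. Measure the other $T$ in the computational basis, and let $(X_j)_{j\in I'}$ be the inputs whose labels disagree with $h$. If $|I|+|I'|>4LTr$, the list is empty. Otherwise, for all $\sigma\in\{0,\pm1\}^I$ and $\tau\in\{0,\pm1\}^{I'}$, form
\begin{equation}
 q_{\sigma,\tau}\coloneqq
 \underbrace{\frac LT\sum_{j\in I'}\tau_j\sum_{S\in\Sp_h}\chi_S(X_j)\chi_S}_{q_1}
 +\underbrace{\frac\alpha T\sum_{j\in I}\sigma_j\chi_{S_j}}_{q_2},
 \label{eq:q}
\end{equation}
and put one member of $G(q_{\sigma,\tau})$ on the list whenever that set is nonempty. The list always has at most $3^{4LTr}$ members.

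To say when the list is useful, let $N(w)$ be the largest size of a set $B\subseteq\Sp_f$ with $\sum_{S\in B}\widehat f(S)^2\le w$. We call this sum the \emph{weight} of $B$. Define
\[
 \ell_f(r)\coloneqq N(5r)-N(\epsilon^2r)+1/r,
\]
and note that $\ell_f(r)\le3k$.

\begin{theorem}[The list contains a better hypothesis]
\label{thm:list}
Suppose $\dist(f,h)\le r$ and $\ell\ge\ell_f(r)$. With probability at least $1-e^{-t}/2$, the list contains a function within distance $r/(8L^2)$ of $f$.
\end{theorem}

We first show that $f$ is admissible. We then show that a suitable approximation of $z$ determines $f$ up to a small distance, and that some function~\eqref{eq:q} is such an approximation.

\subsection{The Frequencies Needed at Each Scale}
\begin{lemma}[Admissibility and its total cost]
\label{lem:scales}
If $\dist(f,h)\le r$ and $\ell\ge\ell_f(r)$, then $f$ is admissible. Moreover,
\[
 \sum_r\ell_f(r)\le k\bigl(\log(5/\epsilon^2)+5\bigr),
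\]
where $r$ ranges over the powers of two in $[1/(2k),1]$.
\end{lemma}
\begin{proof}
By Parseval, $\Sp_f\setminus\Sp_h$ has weight at most $\|f-h\|_2^2\le4r$. Choose $Z\subseteq\Sp_f$ of size $N(\epsilon^2r)$ and weight at most $\epsilon^2r$, and let $B_f=\Sp_f\setminus(\Sp_h\cup Z)$. The disjoint union $Z\cup B_f$ has weight at most $5r$. Thus $|B_f|\le N(5r)-N(\epsilon^2r)\le\ell$. Every frequency of $f$ outside $\Sp_h\cup B_f$ lies in $Z$, which proves admissibility.

For $1\le i\le|\Sp_f|$, let $w_i$ be the sum of the $i$ smallest nonzero squared coefficients of $f$. Then $N(w)$ counts the indices with $w_i\le w$. An index contributes to $N(5r)-N(\epsilon^2r)$ only if $\epsilon^2r<w_i\le5r$, which holds for at most $\log(5/\epsilon^2)+1$ powers of two. Finally, $\sum_r1/r\le4k$.
\end{proof}

\subsection{Decoding from an Approximate Signal}
\begin{lemma}[Decoding by positivity]
\label{lem:decode}
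Suppose $f$ is admissible and
\begin{equation}
 |\langle z-q,f-g\rangle|\le14L\epsilon r\quad\text{for all admissible }g.
 \label{eq:approx}
\end{equation}
Then $G(q)$ is nonempty, and all its members are within distance $r/(8L^2)$ of $f$.
\end{lemma}
\begin{proof}
The product $z(f-g)$ equals $2a$ at inputs where $f\ne h$ and $g=h$, and vanishes elsewhere. Since $a\ge1/L$, condition~\eqref{eq:approx} gives $f\in G(q)$. For $g\in G(q)$, add the inequalities~\eqref{eq:G} for the pairs $(f,g)$ and $(g,f)$. The left sides cancel, leaving
\[
 0\ge\frac2L\dist(f,g)-28L\epsilon r.
\]
Hence $\dist(f,g)\le14L^2\epsilon r\le r/(8L^2)$.
\end{proof}

\subsection{Approximating the Signal from the Outcomes}
\begin{proof}[Proof of Theorem~\ref{thm:list}]
By Lemma~\ref{lem:scales}, $f$ is admissible. Every admissible $g$ has $\dist(f,g)\le2r$, so
\[
 \|f-g\|_1\le4r,\qquad\|f-g\|_2\le\sqrt{8r}.
\]
Lemma~\ref{lem:measure} gives $\|z\|_2^2\le D(A)\le Lr$. In particular, $|I|+|I'|$ has mean at most $2LTr$. It exceeds $4LTr$ with probability at most $e^{-2LTr/3}\le e^{-Mt/3}\le e^{-t}/6$.

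Split the function $z$ as
\[
 z=P_{\Sp_h}z+P_Hz+y,\qquad H\coloneqq\{S\notin\Sp_h:|\widehat z(S)|\ge1/\alpha\}.
\]
We choose $\sigma$ and $\tau$ using independent auxiliary coins whose biases depend on $\rho$. This is legitimate because the learner tries every choice.

\paragraph*{Frequencies of the current hypothesis.}
For a measured input $X$, set $\tau=f(X)$ with probability $\mathbf1_A(X)a(X)/(Ld(X))$, and set $\tau=0$ otherwise. This is a probability because $a/d\le1/a\le L$. Then $q_1$ is an average of $T$ independent copies of the random function $W=L\tau\sum_{S\in\Sp_h}\chi_S(X)\chi_S$. Since $X$ has density $d$,
\[
 \E W=P_{\Sp_h}z,\qquad\|W\|_2\le L\sqrt k,\qquad \E\|W\|_2^2\le Lk\,\E_x[a\mathbf1_A]\le L^2kr .
\]
Apply Proposition~\ref{prop:bernstein} with $s=\epsilon\sqrt r$. As $kr\ge1/2$, its denominator is at most $10L^2kr$. Except with probability $2\exp(-M\epsilon^2t/(10L^2))\le e^{-t}/6$, we have $\|q_1-P_{\Sp_h}z\|_2\le\epsilon\sqrt r$. In that case every admissible $g$ satisfies
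\begin{equation}
 |\langle q_1-P_{\Sp_h}z,f-g\rangle|\le3\epsilon r .
 \label{eq:part1}
\end{equation}

\paragraph*{Heavy new frequencies.}
If $\mathcal M_h$ returns $S\in H$, set $\sigma=\sgn\widehat z(S)$ with probability $|\widehat z(S)|/(\alpha\mu(S))$. In all other cases set $\sigma=0$. The ratio is at most one because $\mu(S)\ge\widehat z(S)^2$. For fixed $x$, the value $q_2(x)$ is an average of $T$ independent copies of $W'=\alpha\sigma\chi_S(x)$, where $W'=0$ on outcome $\bot$. We have
\[
 \E W'=P_Hz(x),\qquad \E W'^2=\alpha\sum_{S\in H}|\widehat z(S)|\le\alpha^2\|z\|_2^2\le L\ell/\epsilon^2 .
\]
Also $|W'|\le\alpha\le\ell/\epsilon$, because $\ell\ge1/r$. Call $x$ \emph{bad} if $|q_2(x)-P_Hz(x)|>\epsilon$. By~\eqref{eq:parameters},
\[
 T/\ell= M\max\{t/3,\ln(3k)\}\ge M(t+\ln(3k))/4 .
\]
Proposition~\ref{prop:bernstein} therefore shows that each $x$ is bad with probability at most
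\[
 2\exp\Bigl(-\frac{T\epsilon^4}{6L\ell}\Bigr)\le\beta\coloneqq2\exp\Bigl(-\frac{5(t+\ln(3k))}{\epsilon}\Bigr).
\]
By Markov's inequality, the fraction of bad inputs exceeds $\epsilon r/(4\alpha)$ with probability at most
\[
 \frac{4\alpha\beta}{\epsilon r}\le\frac{24k^2\beta}{\epsilon^2}\le e^{-t}/6 .
\]
The bound $\|q_2-P_Hz\|_\infty\le2\alpha$ holds for every outcome. Outside the exceptional event, every admissible $g$ thus satisfies
\begin{equation}
 |\langle q_2-P_Hz,f-g\rangle|\le\epsilon\cdot4r+4\alpha\cdot\frac{\epsilon r}{4\alpha}=5\epsilon r .
 \label{eq:part2}
\end{equation}

\paragraph*{Light new frequencies.}
The coefficients of $y$ vanish on $\Sp_h$ and are smaller than $1/\alpha$ in absolute value elsewhere. For admissible $g$, put $B=B_f\cup B_g$. Then $\|P_By\|_2\le\sqrt{2\ell}/\alpha=\epsilon\sqrt{2r}$. The part of $f-g$ outside $\Sp_h\cup B$ has norm at most $2\epsilon\sqrt r$. Hence
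\begin{equation}
 |\langle y,f-g\rangle|\le\epsilon\sqrt{2r}\sqrt{8r}+\sqrt{Lr}\cdot2\epsilon\sqrt r\le6L\epsilon r .
 \label{eq:part3}
\end{equation}

The three exceptional events have total probability at most $e^{-t}/2$. Outside them, \eqref{eq:part1}--\eqref{eq:part3} give~\eqref{eq:approx} for one of the functions $q_{\sigma,\tau}$ tried by the learner. Lemma~\ref{lem:decode} completes the proof.
\end{proof}

\section{The Learner for Clean Examples and Its Sample Complexity}
An \emph{attempt} with parameters $(h,r,t)$ builds the list of Section~\ref{sec:list}. It then measures $100L^2T$ fresh copies in the computational basis. If some listed function disagrees with at most $25LTr$ of these labels, the attempt returns one such function. Otherwise it returns nothing. An attempt uses at most $102L^2Mkt$ copies.

\begin{lemma}[One attempt]
\label{lem:attempt}
An attempt returns a function at distance more than $r/2$ from $f$ with probability at most $e^{-ktr}$. If $\dist(f,h)\le r$ and $t\ge\ell_f(r)\ln(3k)/k$, it returns nothing with probability at most $e^{-t}$.
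\end{lemma}
\begin{proof}
Condition on the list. Since $d\ge1/L$, a function at distance more than $r/2$ makes at least $50LTr$ errors in expectation. By Proposition~\ref{prop:chernoff}, some such function passes with probability at most
\[
 3^{4LTr}e^{-50LTr/8}\le e^{-LTr}\le e^{-ktr}.
\]
The additional hypotheses imply $\ell\ge\ell_f(r)$, so Theorem~\ref{thm:list} applies. Since $d\le L$, the function it provides makes at most $25LTr/2$ errors in expectation. It is rejected with probability at most $e^{-4LTr}\le e^{-t}/2$.
\end{proof}

The learner does not know $\ell_f(r)$, so Algorithm~\ref{alg:clean} finds an adequate budget by doubling. It is stopped with output $\fail$ before it exceeds the copy limit obtained in the proof below.

\begin{algorithm}[ht]
\caption{\textsc{LearnFromCleanExamples}$(n,k,\kappa,\gamma,\delta)$}
\label{alg:clean}
\begin{algorithmic}[1]
\State $h\gets$ the constant function $1$; \ $J\gets\lfloor\log(2k)\rfloor+1$
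\For{$j=0,\dots,J-1$}
 \State $r_j\gets2^{-j}$; \ $t_j\gets\lceil\ln(4J/\delta)/(kr_j)\rceil$
 \State Run attempts $(h,r_j,t)$ for $t=t_j,2t_j,4t_j,\dots$ until one returns a function $g$
 \State $h\gets g$
\EndFor
\State \Return the Fourier expansion of $h$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:clean}]
We analyze the algorithm without a copy limit. Call phase $j$ \emph{valid} if every phase $i\le j$ starts with $\dist(f,h)\le r_i$. Phase $0$ is valid, and a valid phase ends almost surely by Lemma~\ref{lem:attempt}.

\paragraph*{Correctness.}
A valid phase ends with $\dist(f,h)>r_j/2$ with probability at most
\[
 \sum_{i\ge0}e^{-2^ikt_jr_j}\le\sum_{i\ge0}\Bigl(\frac\delta{4J}\Bigr)^{2^i}\le\frac\delta{2J}.
\]
With probability at least $1-\delta/2$, all phases are therefore valid and the last one ends with $\dist(f,h)\le2^{-J}<1/(2k)$. Lemma~\ref{lem:distance} then gives $h=f$.

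\paragraph*{Number of copies.}
Put $t_j^*=t_j+\ell_f(r_j)\ln(3k)/k$. By Lemma~\ref{lem:scales},
\[
 \sum_jt_j^*\le J+4\ln(4J/\delta)+\bigl(\log(5/\epsilon^2)+5\bigr)\ln(3k).
\]
For a valid phase, let $\bar t_j$ be the last budget used and let $Y_j=\max\{0,\bar t_j/2-t_j^*\}$. For other phases put $Y_j=0$. For every $s\ge0$, the doubling sequence contains a budget in $[t_j^*+s,2(t_j^*+s)]$. Lemma~\ref{lem:attempt} thus gives $\Pr[Y_j>s]\le e^{-s}$, conditionally on all earlier phases. The conditional expectation of $e^{Y_j/2}$ is then at most $2$, and Markov's inequality yields
\[
 \Pr\Bigl[\sum_jY_j>2J\ln2+2\ln(2/\delta)\Bigr]\le\delta/2 .
\]
The budgets of a valid phase sum to at most $2\bar t_j\le4(t_j^*+Y_j)$. So, with probability at least $1-\delta$, the algorithm outputs $f$ after using
\[
 O\bigl(L^2M\log(2L)\,k\log(k/\delta)\bigr)
\]
copies. The implied constant is absolute, and we take this quantity as the copy limit. Since $M=O(L^{24})$ and $L\le2\kappa/\gamma^2$, it has the stated form.
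\end{proof}

\section{Learning from Arbitrary Examples}
We now assume only that $\rho$ has margin $\gamma$. Write $|\widetilde S\rangle=2^{-n/2}\sum_x\chi_S(x)|x\rangle$. The vectors $|\widetilde S,\pm\rangle$ form the Hadamard basis, and $|\uu\rangle=|\widetilde0,+\rangle$. In this section, $\mu$ is the distribution of $S$ when the input register is measured in this basis. Equations~\eqref{eq:signal2} and~\eqref{eq:cs} give
\begin{equation}
 \widehat v(S)=2\re\langle\widetilde S,-|\rho|\uu\rangle,\qquad\widehat v(S)^2\le4\mu(S).
 \label{eq:vhat}
\end{equation}
Let $p=\lceil\log(2k)\rceil$ and $T\ge2^{10}$. Draw $T$ samples from $\mu$, and let $C$ be the set of all sums of at most $2p$ of them. The empty sum is $0$, so $1\le|C|\le(T+1)^{2p}$.

For $g\in\Ck\setminus\{f\}$, put $A_g=\{x:f(x)\ne g(x)\}$ and
\[
 \phi_g(S)\coloneqq\frac{\widehat f(S)-\widehat g(S)}{2\dist(f,g)}=\E_x[f(x)\chi_S(x)\mid x\in A_g].
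\]
Let $\Phi$ be the set of these vectors. Each has at most $2k$ nonzero entries, all in $[-1,1]$. Each $A_g$ has density at least $1/(2k)$, and the margin condition gives
\begin{equation}
 \sum_S\widehat v(S)\phi_g(S)=\E_x[f(x)v(x)\mid x\in A_g]\ge\gamma .
 \label{eq:positive}
\end{equation}

\subsection{Spectra of Disagreement Sets}
\begin{lemma}[Small nets]
\label{lem:net}
Let $Q$ be a nonempty set of frequencies and $0<\theta\le1$. There is $\mathcal N\subseteq\Phi$ with $\log|\mathcal N|=O(\theta^{-2}p\log(2|Q|))$ such that every $\phi\in\Phi$ agrees with some member of $\mathcal N$ to within $\theta$ on all of $Q$.
\end{lemma}
\begin{proof}
Let $\mathcal N$ be a maximal family in which any two members differ by more than $\theta$ somewhere on $Q$. Put $t=\lceil8\theta^{-2}\ln(4|Q|)\rceil$. For $\phi_g\in\mathcal N$, consider the tuples $(x_1,\dots,x_t)$ with
\[
 \Bigl|\frac1t\sum_if(x_i)\chi_S(x_i)-\phi_g(S)\Bigr|\le\theta/2\quad\text{for all }S\in Q .
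\]
By Hoeffding's bound, at least half of $A_g^t$ has this property. These tuples thus have density at least $\frac12(2k)^{-t}$. Different members of $\mathcal N$ have disjoint sets of tuples, so $|\mathcal N|\le2(2k)^t$.
\end{proof}

\begin{lemma}[Short relations; compare~\cite{Chang,Shkredov}]
\label{lem:chang}
Let $\phi\in\Phi$ and $|\phi(S_i)|\ge\theta$ for $i=1,\dots,m$. If no $S_i$ is a sum of at most $2p$ of its predecessors, then $m\le2p/\theta^2$.
\end{lemma}
\begin{proof}
No nonempty set of at most $2p$ of the $S_i$ sums to zero, so the $\chi_{S_i}(x)$ are $2p$-wise independent uniform signs. Hence $R=\sum_i\sgn(\phi(S_i))\chi_{S_i}$ satisfies $\E R^{2p}\le(2p-1)!!\,m^p\le(pm)^p$. Write $\phi=\phi_g$. Then $\E[fR\mid A_g]\ge\theta m$, and Jensen's inequality gives $\E R^{2p}\ge(\theta m)^{2p}/(2k)$. Therefore $\theta^2m\le p(2k)^{1/p}\le2p$.
\end{proof}

\subsection{Covering the Correlation with the Signal}
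\begin{lemma}[Little correlation lies outside $C$]
\label{lem:cover}
With probability at least $0.9$,
\[
 \max_{\phi\in\Phi}\Bigl|\sum_{S\notin C}\widehat v(S)\phi(S)\Bigr|=O\Bigl(\sqrt{kp\log^2T/T}\Bigr).
\]
\end{lemma}
\begin{proof}
Fix $0<\theta\le1$, and set $m=\lceil c\,\theta^{-2}p\log T\rceil$ for a large absolute constant $c$. Let $E_\phi=\{S\notin C:|\phi(S)|>\theta\}$. We claim that
\begin{equation}
 \Pr\bigl[\mu(E_\phi)\ge2m/T\text{ for some }\phi\in\Phi\bigr]\le1/T .
 \label{eq:claim}
\end{equation}
Draw a second, independent sample of size $T$. Let $\mathcal B$ be the event that some $E_\phi$ contains at least $m$ of its entries. Given the event in~\eqref{eq:claim}, $\mathcal B$ has probability at least $1-e^{-m/4}\ge1/2$. It suffices to show that $\Pr[\mathcal B]\le1/(2T)$.

Generate the two samples by drawing $T$ pairs and then tossing a fair coin for each pair to decide which entry goes to the first sample. Condition on the pairs. Take the net $\mathcal N$ of Lemma~\ref{lem:net} at accuracy $\theta/2$ on their entries. If $\mathcal B$ occurs, then for some $\phi'\in\mathcal N$ the second sample has at least $m$ entries outside $C$ with $|\phi'(S)|\ge\theta/2$.

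Fix $\phi'$, and call an entry \emph{large} if $|\phi'(S)|\ge\theta/2$. Start with an empty record and repeat the following step as long as possible. Choose a large entry whose coin is unrevealed and which is not a sum of at most $2p$ recorded entries. Reveal its coin, and record the entry if it goes to the first sample. Each step records with probability $1/2$, independently of the past. By Lemma~\ref{lem:chang}, at most $8p/\theta^2\le m/4$ entries are ever recorded.

When the process stops, every large entry of an unrevealed pair belongs to $C$. If $m$ large entries of the second sample lie outside $C$, the process must therefore have made at least $m$ steps, while recording at most $m/4$ entries. This has probability at most $e^{-m/16}$. Thus $\Pr[\mathcal B]\le\exp(O(\theta^{-2}p\log T))\,e^{-m/16}\le1/(2T)$ for large $c$, proving~\eqref{eq:claim}.

Apply~\eqref{eq:claim} with $\theta=2^{-i}$ for $1\le i\le\lceil\log T\rceil$. With probability at least $0.9$, none of these events occurs. Grouping frequencies by the condition $2^{-i}<|\phi(S)|\le2^{1-i}$ then gives, for all $\phi\in\Phi$,
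\[
 \sum_{S\notin C}\mu(S)\phi(S)^2\le T^{-2}+\sum_i4^{1-i}\cdot O\Bigl(\frac{4^ip\log T}T\Bigr)=O\Bigl(\frac{p\log^2T}T\Bigr).
\]
The lemma follows from~\eqref{eq:vhat} and Cauchy--Schwarz over the at most $2k$ nonzero entries of $\phi$.
\end{proof}

\subsection{Estimating the Signal on the Candidate Set}
Enumerate the Hadamard basis as $(|i\rangle)$. For $\omega\in\{-1,1\}^{2^{n+1}}$, let $|\omega\rangle=\sum_i\omega_i|i\rangle$. The uniform average of $|\omega\rangle\langle\omega|$ is the identity, so these operators, suitably scaled, form a measurement. From its outcome define $Z(S)=\omega_{(0,+)}\omega_{(S,-)}$. Let $\overline Z$ be the average of $Z$ over $T$ fresh copies, and put $\xi=\overline Z-\widehat v$.

\begin{lemma}[Uniform estimation error]
\label{lem:estimate}
For every realization of $C$,
\[
 \E\max_{\phi\in\Phi}\Bigl|\sum_{S\in C}\xi(S)\phi(S)\Bigr|=O\Bigl(\sqrt{kp^4\log T/T}\Bigr).
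\]
\end{lemma}
\begin{proof}
Relative to uniform signs, the outcome has density
\[
 \langle\omega|\rho|\omega\rangle=1+2\sum_{i<j}\re(\rho_{ij})\,\omega_i\omega_j .
\]
So $\E Z(S)=\widehat v(S)$ by~\eqref{eq:vhat}. The density has second moment at most $1+2\tr\rho^2\le3$. Under uniform signs, the $Z(S)$ are independent uniform signs. For any real vector $w$ with Euclidean norm $|w|$, Cauchy--Schwarz gives $\E e^{w\cdot Z}\le\sqrt3\,e^{|w|^2}$. Thus $w\cdot Z$ has subgaussian norm $O(|w|)$. After centering and averaging, $w\cdot\xi$ has subgaussian norm $O(|w|/\sqrt T)$~\cite[Sections~2.5--2.6]{Vershynin}. Consequently, every finite set $\mathcal W$ of vectors satisfies
\begin{equation}
 \E\max_{w\in\mathcal W}|w\cdot\xi|=O\Bigl(\max_{w\in\mathcal W}|w|\,\sqrt{\log(2|\mathcal W|)/T}\Bigr).
 \label{eq:maximal}
\end{equation}

Restrict all vectors to $C$. For $1\le i\le p$, take a net at accuracy $2^{-i}$ from Lemma~\ref{lem:net}, and let $\phi^{(i)}$ be a member approximating $\phi$. With $\phi^{(0)}=0$,
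\[
 \phi=\sum_{i=1}^p\bigl(\phi^{(i)}-\phi^{(i-1)}\bigr)+\bigl(\phi-\phi^{(p)}\bigr).
\]
The $i$th difference has at most $4k$ nonzero entries, each of size at most $3\cdot2^{-i}$. The logarithm of the number of its possible values is $O(4^ip\log(2|C|))$. By~\eqref{eq:maximal}, each of the $p$ levels contributes $O(\sqrt{kp\log(2|C|)/T})$. The absolute entries of the last term sum to at most $4k2^{-p}\le2$, so it contributes at most $2\,\E\max_{S\in C}|\xi(S)|=O(\sqrt{\log(2|C|)/T})$. Finally, $\log(2|C|)=O(p\log T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Take $T=\lceil c'\gamma^{-2}k\log^5(2k/\gamma)\rceil$ for a large absolute constant $c'$. The learner spends $T$ copies on $C$ and $T$ copies on $\overline Z$. It outputs a function $g\in\Ck$ maximizing
\[
 \operatorname{score}(g)\coloneqq\sum_{S\in C}\overline Z(S)\widehat g(S).
\]
By Lemmas~\ref{lem:cover} and~\ref{lem:estimate} and Markov's inequality, the maxima in both lemmas are at most $\gamma/3$ with probability at least $0.8$. On that event, \eqref{eq:positive} gives, for every $g\ne f$,
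\[
 \frac{\operatorname{score}(f)-\operatorname{score}(g)}{2\dist(f,g)}
 =\sum_S\widehat v(S)\phi_g(S)-\sum_{S\notin C}\widehat v(S)\phi_g(S)+\sum_{S\in C}\xi(S)\phi_g(S)\ge\frac\gamma3 .
\]
So $f$ is the unique maximizer.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ACLPW} S.~Arunachalam, S.~Chakraborty, T.~Lee, M.~Paraashar, and R.~de Wolf. Two new results about quantum exact learning. \emph{Quantum} 5:587, 2021. arXiv:1810.00481.
\bibitem{ADW} S.~Arunachalam and R.~de Wolf. Optimal quantum sample complexity of learning algorithms. \emph{J. Mach. Learn. Res.} 19, 2018. arXiv:1607.00932.
\bibitem{BJ} N.~H. Bshouty and J.~C. Jackson. Learning DNF over the uniform distribution using a quantum example oracle. \emph{SIAM J. Comput.} 28(3), 1999.
\bibitem{Caro} M.~C. Caro. Quantum learning Boolean linear functions w.r.t.\ product distributions. arXiv:1902.08753.
\bibitem{Chang} M.-C. Chang. A polynomial bound in Freiman's theorem. \emph{Duke Math. J.} 113(3), 2002.
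\bibitem{CSS} A.~W. Cross, G.~Smith, and J.~A. Smolin. Quantum learning robust against noise. \emph{Phys. Rev. A} 92:012327, 2015.
\bibitem{GKZ} A.~B. Grilo, I.~Kerenidis, and T.~Zijlstra. Learning-with-errors problem is easy with quantum samples. \emph{Phys. Rev. A} 99:032314, 2019.
\bibitem{Gross} D.~Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inf. Theory} 57(3), 2011.
\bibitem{HR} I.~Haviv and O.~Regev. The list-decoding size of Fourier-sparse Boolean functions. \emph{ACM Trans. Comput. Theory} 8(3), 2016.
\bibitem{HKP} H.-Y. Huang, R.~Kueng, and J.~Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics} 16, 2020.
\bibitem{KRS} V.~Kanade, A.~Rocchetto, and S.~Severini. Learning DNFs under product distributions via $\mu$-biased quantum Fourier sampling. arXiv:1802.05690.
\bibitem{Pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22(4), 1994. arXiv:1208.2200.
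\bibitem{RV} M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61(8), 2008.
\bibitem{Shkredov} I.~D. Shkredov. On sets of large trigonometric sums. \emph{Izv. Math.} 72(1), 2008.
\bibitem{VC} V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16(2), 1971.
\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Ye} Z.~Ye. Nearly optimal quantum sample complexity of learning Fourier-sparse Boolean functions. arXiv:2610.17648, 2026.
\end{thebibliography}

\appendix
\section{Quantum Lower Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
For Boolean $f$, consider the state
\[
 \sqrt{1-\gamma^2/2}\;|\uu\rangle+\frac\gamma{\sqrt2}\,2^{-n/2}\sum_xf(x)|x,-\rangle .
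\]
By~\eqref{eq:signal2}, its signal is $\gamma\sqrt{2-\gamma^2}\,f$, so it has margin $\gamma$. For $\gamma=1$ it is the uniform example. Let $d=\max\{1,\lfloor\log k\rfloor\}$. The functions $1$ and $1-2x_1\cdots x_d$ lie in $\Ck$, and their states have inner product $1-\gamma^22^{-d}$. By Helstrom's bound, distinguishing them from $T$ copies with error $\delta$ requires
\[
 (1-\gamma^22^{-d})^{2T}\le4\delta(1-\delta).
\]
Since $\delta\le1/3$ and $2^d\ge\max\{2,k/2\}$, this gives $T=\Omega(\gamma^{-2}k\log(1/\delta))$.
\end{proof}

For part~(b), we give the learner a Poisson number of copies, which makes the state a tensor product over inputs. On a Hilbert space with orthonormal basis $(|i,j\rangle)_{i,j\ge0}$, define the two-mode coherent states
\[
 |c_\theta\rangle\coloneqq e^{-1/2}\sum_{i,j\ge0}\frac{\cos^i\theta\,\sin^j\theta}{\sqrt{i!\,j!}}\,|i,j\rangle,
 \qquad \sigma\coloneqq\E_\theta\,|c_\theta\rangle\langle c_\theta| .
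\]
Here and below, $\E_\theta$ averages over uniform $\theta\in[0,\pi/6]$. We write $D(\cdot\|\cdot)$ for quantum relative entropy in bits.

\begin{lemma}[One input carries bounded information]
\label{lem:entropy}
The constant $c_0\coloneqq D\bigl(|c_{\pi/2}\rangle\langle c_{\pi/2}|\,\big\|\,\sigma\bigr)$ is finite.
\end{lemma}
\begin{proof}
We first show that there is an absolute constant $B\ge1$ such that every Hilbert-space-valued trigonometric polynomial $P$ of degree at most $m$, with $m\ge1$, satisfies
\begin{equation}
 \|P(\pi/2)\|^2\le B^m\,\E_\theta\|P(\theta)\|^2 .
 \label{eq:extrapolate}
\end{equation}
Put $\Delta=\pi/(12m+6)$, and take nodes $\theta_i=\theta_0+i\Delta$ for $0\le i\le2m$, where $\theta_0\in[0,\Delta]$. Trigonometric interpolation gives
\[
 P(\pi/2)=\sum_iP(\theta_i)\prod_{j\ne i}\frac{\sin((\pi/2-\theta_j)/2)}{\sin((\theta_i-\theta_j)/2)} .
\]
Each denominator has absolute value at least $|i-j|/(12m+6)$. The $i$th product thus has absolute value at most $(12m+6)^{2m}/(i!\,(2m-i)!)=2^{O(m)}$. Cauchy--Schwarz and averaging over $\theta_0$ prove~\eqref{eq:extrapolate}.

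Let $\Pi_m$ project onto the basis vectors with $i+j\le m$. Its rank is at most $(m+1)^2$. In the state $|c_\theta\rangle$, the number $i+j$ is Poisson with mean one, so $\|(I-\Pi_m)|c_\theta\rangle\|^2\le1/m!$. Let $Q_m$ be the spectral projector of $\sigma$ for the interval $[0,(4B)^{-m}]$. The operator $Q_m\sigma$ is bounded above by both $(4B)^{-m}I$ and $\sigma$. Splitting its trace along $\Pi_m$ gives
\[
 \tr(Q_m\sigma)\le(m+1)^2(4B)^{-m}+1/m! .
\]
Apply~\eqref{eq:extrapolate} to $P(\theta)=Q_m\Pi_m|c_\theta\rangle$. This yields
\[
 \|Q_m|c_{\pi/2}\rangle\|^2\le\frac2{m!}+2B^m\Bigl(2\tr(Q_m\sigma)+\frac2{m!}\Bigr)=O(2^{-m}).
\]
Hence the observable $-\log\sigma$ has an exponentially decaying tail in the state $|c_{\pi/2}\rangle$. Its expectation, which equals $c_0$, is finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $d=\lfloor\log k\rfloor$, and let $s$ be the largest integer with $2^s\le d\log d/(4c_0+4)$. For large $k$, we have $\log d\le s\le d$. We may assume $n=d+s$, because further input qubits can be supplied in the state $|+\rangle$. Put $N=2^n$, so that $N=\Omega(k\log k\log\log k)$.

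Let $V\subseteq\F_2^n$ be the graph of a uniformly random linear map $\F_2^s\to\F_2^d$. It has $2^s$ points and $sd$ bits of entropy. The target $f=1-2\cdot\mathbf1_V$ has Fourier support in $V^\perp$, so $f\in\Ck$. Set $\theta_x=\pi/2$ for $x\in V$, and draw the other $\theta_x$ independently and uniformly from $[0,\pi/6]$. Then
\[
 |\psi\rangle=N^{-1/2}\sum_x|x\rangle\bigl(\cos\theta_x|0\rangle+\sin\theta_x|1\rangle\bigr)
\]
is of the form~\eqref{eq:massart}, with all noise rates at most $1/4$.

Suppose a learner succeeds with probability $2/3$ from at most $N/2$ copies. Given $\bigotimes_x|c_{\theta_x}\rangle$, measure the total occupation number $t$, which is Poisson with mean $N$. Under the standard identification of occupation-number states with symmetric tensors, the multinomial theorem shows that the remaining state is exactly $|\psi\rangle^{\otimes t}$. By Chebyshev's inequality, $t\ge N/2$ with probability at least $3/4$. Running the learner and averaging over the angles, we obtain a measurement that identifies $V$ with probability at least $1/2$ from
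\[
 \sigma_V=\bigotimes_{x\in V}|c_{\pi/2}\rangle\langle c_{\pi/2}|\otimes\bigotimes_{x\notin V}\sigma .
\]
By Fano's inequality, its outcome has mutual information at least $sd/2-1$ with $V$. By monotonicity and additivity of relative entropy, that information is at most
\[
 \E_V\,D(\sigma_V\|\sigma^{\otimes N})=2^sc_0\le\tfrac14d\log d .
\]
Since $s\ge\log d$, this is a contradiction for large $k$. More than $N/2$ copies are therefore necessary.
\end{proof}
\end{document}
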